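# A One-Pass Proof of Gap-Free Generation for Heterogeneous DAG Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** List scheduling of directed acyclic graphs (DAGs) can miss every optimal schedule when tasks share cumulative resources. Zhou, Zou, Zhou, Sun and Wen showed that a skip action with a decreasing score removes this defect. Their proof decomposes the schedule space into fibers, shows that a serial generation scheme is optimal on each fiber, and replays that scheme with skips. We prove their theorem in full by a more direct route. Given any feasible target schedule, the algorithm skips exactly when doing so does not pass the next target start time. One chain of inequalities shows that this rule is always legal. The rule delays no task, which gives optimality, and it reproduces every output of the serial scheme, which gives coverage. A single formula then turns any rollout into a greedy one.

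## I. Introduction

Query plans, cluster jobs and computation graphs consist of dependent tasks that compete for limited resources. They are commonly scheduled by list scheduling [2], with priorities that are designed by hand or predicted by a network [3]. A list scheduler never waits while some task can start. It can therefore be suboptimal for every choice of priorities.

Zhou et al. [1] add a *skip* action, which moves the clock to the next task completion. Their main result [1, Theorem 1] says that the resulting algorithm takes at most $2n$ decisions on $n$ tasks, can sample every output of a serial schedule generation scheme (SGS), and is optimal in greedy mode for suitable static scores. It also shows that the skip action is needed.

Their proof reaches an optimum through a second algorithm. It first establishes optimality of the SGS by an order-space analysis, and then simulates the SGS with skips. We show that this detour is unnecessary. The simplification has three parts.

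(1) *One rule for optimality and coverage.* We compare the skip-extended algorithm directly with an arbitrary feasible schedule. This one argument replaces both the optimality theory of the SGS and the simulation.

(2) *Closed-form greedy scores.* A dispatch intended for step $j$ receives the value of the skip score at $j-\frac12$.

(3) *A self-contained proof at full strength.* All four statements are proved from the definitions, with no result of [1] or of scheduling theory assumed. The existence of an optimum comes out of the proof.

### A. Related Work

Starting tasks earlier without losing feasibility is a classical technique. It underlies the theory of semi-active and active schedules [4] and the analysis of serial and parallel generation schemes [5]. Taking decisions only at completion times is also standard in project scheduling [6], resource control [7] and temporal planning [8].

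Apart from [1], the closest work is that of Zheng et al. [9] on flexible job shops. They show that an event-driven representation generates exactly the *completion-event schedules*, a term we adopt. In a separate lemma they show that these schedules dominate all others. Their argument, like that of [1], thus has a shifting step and a replay step. Proposition 3 below does both at once, under cumulative resource constraints.

Several ingredients come from [1]: the count of $2n$ decisions, the counterexample, and the idea of placing dispatch scores between consecutive skip scores. Our comparison of running tasks is the usual left-shift comparison, which also occurs in [1, Proposition 5]. The contribution here is to carry out that comparison inside the skip-extended algorithm, through rule (3).

### B. Organization

Section II defines the problem and the two algorithms, and checks that both are well defined. Section III contains the two key arguments. Section IV deduces the theorem and compares the proofs, and Section V concludes.

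## II. Preliminaries

### A. Heterogeneous Scheduling Problem

An instance $\mathcal P$ consists of a DAG $(V,E)$ with $n\ge1$ tasks and a finite set $\mathcal C$ of pools. Task $v$ has a base time $t(v)>0$ and a demand vector $\rho(v)\ge0$. Pool $c$ has a capacity vector $\lambda(c)$, and each pair has a compatibility coefficient $K_{acc}(v,c)\ge0$. Vectors are compared componentwise. Put
$$\mathcal A=\{(v,c): K_{acc}(v,c)>0,\ \rho(v)\le\lambda(c)\}.$$

A schedule $x$ gives each task a start time $s_x(v)\ge0$ and a pool $c_x(v)$ with $(v,c_x(v))\in\mathcal A$. The task completes at
$$e_x(v)=s_x(v)+t(v)/K_{acc}(v,c_x(v))$$
and *runs* during $[s_x(v),e_x(v))$. The schedule is *feasible* if $e_x(q)\le s_x(v)$ for all $(q,v)\in E$, and the tasks running on any pool $c$ at any time have total demand at most $\lambda(c)$. It is *optimal* if it minimizes the makespan $\max_v e_x(v)$ among feasible schedules. We assume that a feasible schedule exists, as is implicit in [1].

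A *completion-event schedule* is a feasible schedule in which every positive start time is the completion time of some task.

Both algorithms below place tasks one at a time. Given the tasks placed so far, a pair $(v,c)\in\mathcal A$ *fits at time* $\tau$ if:

- $v$ is unplaced;
- every predecessor of $v$ is placed and completes by $\tau$;
- $v$ and the placed tasks running on $c$ at $\tau$ have total demand at most $\lambda(c)$.

We use the following fact for both algorithms.

**(F)** *If $(v,c)$ fits at $\tau$ and no placed task on $c$ starts after $\tau$, then starting $v$ on $c$ at $\tau$ preserves feasibility.*

Indeed, any placed task that runs on $c$ after $\tau$ is already running at $\tau$.

### B. Schedule Orders and Serial Generation

A *schedule order* $w$ gives each task a pool $c(v)$, with $(v,c(v))\in\mathcal A$, and a rank $d(v)$. The ranks linearly order the tasks of each pool. A schedule *realizes* $w$ if it uses these pools and, on each pool, start times are nondecreasing in rank. Let $\mathcal B_f$ be the set of orders realized by feasible schedules. This allows every way of ranking simultaneous starts, which [1] leaves unspecified.

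Let $G_w$ be obtained from $(V,E)$ by adding an edge $(q,v)$ whenever $c(q)=c(v)$ and $d(q)<d(v)$. The map $S_{\mathrm{SGS}}$ [1, Algorithm 1] processes the tasks in any topological order of $G_w$. It starts $v$ on $c(v)$ at the earliest time $\tau\ge b$ at which this pair fits. Here $b$ is the latest start time so far on that pool, or $0$ if there is none.

**Proposition 1 (Serial outputs).** *For $w\in\mathcal B_f$, the graph $G_w$ is acyclic, and $S_{\mathrm{SGS}}(w)$ is a completion-event schedule realizing $w$.*

*Proof.* Let $x$ be feasible and realize $w$. The pair $(s_x(v),d(v))$ increases strictly in lexicographic order along each edge of $G_w$, so $G_w$ is acyclic.

After time $b$, whether $(v,c(v))$ fits can change only when a placed task completes, and it fits once they have all completed. So the earliest time exists, and it is $b$ or a completion time. By induction, every start is $0$ or a completion time. The output is feasible by (F), and it realizes $w$ because $\tau\ge b$. ∎

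### C. Score-Driven Skip-Extended Scheduling

The *skip-extended algorithm* [1, Algorithm 2] keeps a partial schedule $y$, initially empty, and a clock $\tau$, initially $0$. Write
$$\tau^+=\min\{e_y(q): q\text{ placed},\ e_y(q)>\tau\},\qquad \min\emptyset=\infty. \tag{1}$$
Until all tasks are placed, it chooses an unmasked action of one of two kinds.

- A *dispatch* $(v,c)\in\mathcal A$ starts $v$ on $c$ at $\tau$. It is unmasked if and only if it fits at $\tau$.
- The *skip* sets $\tau\leftarrow\tau^+$. It is unmasked if and only if some task is running, that is, $\tau^+<\infty$.

The clock never decreases, so every placed task is either running or complete.

Each dispatch $a$ has a fixed real score $u_a$. After $k$ decisions, the skip has score
$$u_{\mathrm{skip}}(k)=\log\bigl(\alpha e^{-\gamma k/(2n)}+\beta\bigr), \tag{2}$$
where the parameters $\psi=(\alpha,\beta,\gamma)$ are positive. *Greedy* mode takes an unmasked action of largest score. *Sampling* mode takes each unmasked action with probability proportional to the exponential of its score.

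A *rollout* is a sequence of successively unmasked actions that ends when all tasks are placed. This notion does not depend on the scores.

**Proposition 2 (Termination).** *However unmasked actions are chosen, the algorithm reaches a feasible schedule within $2n$ decisions.*

*Proof.* An unmasked action exists as long as tasks remain. If some task is running, the skip is unmasked. Otherwise, an unplaced task with no unplaced predecessor fits on any pool allowed by $\mathcal A$. Each decision starts a task or completes at least one, so there are at most $2n$ decisions. Feasibility follows from (F). ∎

## III. From Schedules to Rollouts and Scores

### A. Following a Target Schedule

**Proposition 3 (One-pass following).** *For every feasible schedule $x$, some rollout has an output $y$ with $c_y=c_x$ and $s_y(v)\le s_x(v)$ for all $v$. If $x$ is a completion-event schedule, this rollout can be chosen with $y=x$.*

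*Proof.* At each decision, let $v$ be an unplaced task with smallest $s_x(v)$, and apply the rule
$$\textbf{skip if }\ \tau^+\le s_x(v);\qquad\textbf{otherwise dispatch }(v,c_x(v)). \tag{3}$$
Under this rule the clock never passes the $x$-start of an unplaced task. So every placed task $q$ satisfies $s_y(q)\le s_x(q)$ and, being on the same pool, $e_y(q)\le e_x(q)$.

*a) The chosen action is unmasked.* A skip is chosen only when $\tau^+$ is finite. When a dispatch is chosen, every currently running task $q$ satisfies
$$s_x(q)\le s_x(v)<\tau^+\le e_y(q)\le e_x(q), \tag{4}$$
where the first inequality holds because $q$ was placed before $v$. Thus all these tasks are running in $x$ when $v$ starts in $x$. Since $x$ is feasible, those on $c_x(v)$ leave room for $v$, and none is a predecessor of $v$. The predecessors of $v$ have smaller $x$-starts, so they are placed. As they are not running, they are complete. Hence the dispatch fits. By Proposition 2, the rule yields a rollout.

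*b) Exactness.* Let $x$ be a completion-event schedule, and suppose inductively that $y$ agrees with $x$ on the placed tasks. When $v$ is dispatched, $\tau\le s_x(v)<\tau^+$. If $s_x(v)>\tau$, then $s_x(v)=e_x(q)$ for some task $q$. This task starts before $v$ in $x$, so it is placed. Then $\tau<e_y(q)<\tau^+$, contrary to (1). Hence $s_y(v)=\tau=s_x(v)$. ∎

### B. Making a Rollout Greedy

**Proposition 4 (Half-step scores).** *For every $\psi$ and every rollout $(a_0,\dots,a_{N-1})$, there are dispatch scores under which Greedy mode performs this rollout.*

*Proof.* Formula (2) defines a strictly decreasing function on all of $\mathbb R$. For $a\in\mathcal A$, let $j(a)$ be its index in the rollout, or $N$ if it does not occur. Set
$$u_a=u_{\mathrm{skip}}\bigl(j(a)-\tfrac12\bigr). \tag{5}$$
Suppose that $a_0,\dots,a_{k-1}$ have been performed, with $k<N$. Dispatches with $j(a)<k$ are masked, since their tasks are placed. Those with $j(a)>k$ score below $u_{\mathrm{skip}}(k)$. The dispatch with $j(a)=k$, if there is one, scores above $u_{\mathrm{skip}}(k)$. So $a_k$, whether a dispatch or the skip, is the unique unmasked action of largest score. ∎

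## IV. Gap-Free Generation

### A. The Main Theorem

The counterexample $\mathcal P_0$ of [1] has tasks $1,\dots,8$, one pool of capacity $3$, $K_{acc}\equiv1$, and
$$E=\{(1,4),(1,6),(4,7),(2,5),(5,8)\}.$$
All times and demands equal $1$, except that $t(2)=1.1$, $t(3)=1.2$ and $\rho(4)=2$. As in [1], *removing the skip* means reverting to list scheduling: the clock moves to $\tau^+$ only when no dispatch fits.

**Theorem 1 (Zhou et al. [1, Theorem 1]).** *The skip-extended algorithm has the following properties.*

1. *It returns a feasible schedule after at most $2n$ decisions.*
2. *For all real dispatch scores and all $\psi$, Sampling mode returns each schedule in $S_{\mathrm{SGS}}(\mathcal B_f)$ with positive probability. It also gives positive probability to (i) a schedule realizing any prescribed $w\in\mathcal B_f$, and (ii) an optimal schedule.*
3. *For every instance, some dispatch scores and some $\psi$ make Greedy mode return an optimal schedule. In fact, $\psi$ may be prescribed arbitrarily.*
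4. *If the skip is removed, statements 2 and 3 are false for $\mathcal P_0$.*

*Proof.* Let $\mathcal R$ be the set of outputs of rollouts.

*(1) Termination and feasibility.* This is Proposition 2. It also shows that $\mathcal R$ is finite and nonempty.

*(2) Sampling.* Every unmasked action has positive probability, and hence so does every member of $\mathcal R$. Propositions 1 and 3 give $S_{\mathrm{SGS}}(\mathcal B_f)\subseteq\mathcal R$. Since $S_{\mathrm{SGS}}(w)$ realizes $w$, claim (i) follows. By Proposition 3, every feasible schedule has makespan at least that of some member of $\mathcal R$. So a member of $\mathcal R$ with least makespan is optimal, which proves (ii).

*(3) Greedy optimality.* Apply Proposition 4 to a rollout with optimal output.

*(4) Necessity of the skip.* Without the skip, the following steps on $\mathcal P_0$ are forced. A task is listed as ready if it is unplaced and its predecessors are complete.

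| Time | Just completed | Free capacity | Ready | Started |
|---|---|---|---|---|
| 0 | none | 3 | 1, 2, 3 | 1, 2, 3 |
| 1 | 1 | 1 | 4, 6 | 6 |
| 1.1 | 2 | 1 | 4, 5 | 5 |
| 1.2 | 3 | 1 | 4 | none |
| 2 | 6 | 2 | 4 | 4 |

Task 7 follows task 4, so every output has makespan at least $4$. Now let $x^\star$ have start times
$$(0,\ 0,\ 0,\ 1.1,\ 1.2,\ 2.1,\ 2.1,\ 2.2).$$
It respects $E$. Its successive running sets are $\{1,2,3\}$, $\{2,3\}$, $\{3,4\}$, $\{4,5\}$, $\{5,6,7\}$, $\{6,7,8\}$ and $\{8\}$, each of demand at most $3$. So $x^\star$ is feasible with makespan $3.2$, and statements 2(ii) and 3 fail.

Any order $w$ realized by $x^\star$ ranks task 4 before task 6, whereas every output starts task 6 strictly earlier than task 4. Thus no output realizes $w$, and in particular none equals $S_{\mathrm{SGS}}(w)$. The other claims of statement 2 therefore fail too. ∎

**Remark 1 (Ties).** Claim 2(i) also holds if orders are read from schedules by a fixed tie-breaking rule. Dispatch the tasks on their prescribed pools in a topological order of $G_w$, with one skip between consecutive dispatches. Nothing is running at any dispatch, and one task is running at each skip, so this is a rollout. It realizes $w$ with pairwise distinct start times.

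**Remark 2 (Exact reachable set).** The clock visits only $0$ and completion times. By Proposition 3, $\mathcal R$ is therefore exactly the set of completion-event schedules, as in the job-shop result of [9]. Each of them is a Greedy output for suitable scores. Since Proposition 3 delays no task, statements 2(ii) and 3 hold for every nondecreasing function of the completion times.

### B. Comparison with the Original Proof

| Step in [1] | Replacement here |
|---|---|
| Characterization of feasible orders and well-definedness of the SGS (Propositions 2 and 3 there) | Proposition 1, which needs only one direction of the characterization |
| Fiber decomposition and the order-covering optimality criterion (Definition 2 and Proposition 4 there) | Not needed |
| Optimality of the SGS on each fiber (Proposition 5 there), followed by a replay that checks dispatches, absence of idle periods and absence of overshoot | Rule (3), chain (4) and the exactness step |
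| Minimum score gap, two families of scores and a case analysis | Formula (5) |

Rule (3) also avoids a small difficulty in the replay of [1]. That replay treats the cases where the clock equals or precedes the next start in the SGS trace. With several pools, the trace need not be chronological. For example, take three independent unit tasks and two unit-capacity pools, and place two tasks on the first pool and then one on the second. The start times are $0,1,0$. The replay can be repaired by sorting the trace, while Proposition 3 uses no trace at all.

## V. Conclusion

The main theorem of [1] rests on two short arguments. The skip-extended algorithm can follow any feasible schedule without falling behind it, and a strictly decreasing skip score lets static scores encode any rollout. The serial scheme enters only because the theorem mentions its image, and its optimality is never used. As in [1], the optimal scores are built from an optimal schedule, so the result does not provide an efficient way to compute or learn them.
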